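\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage[round]{natbib}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newtheorem{prop}{Proposition}

\title{Bounding Surrogate Control Errors Using an Augmented System}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A control computed from a surrogate model is useful only if it is close to the true optimal control. Hwang, Lee, Shin, and Hwang bounded this distance by $C\alpha^{-1}(1+\alpha^{-1/2})\norm{u_d}\epsilon$, where $\epsilon$ is the operator error, $\alpha$ the penalty parameter, and $u_d$ the target. We give a proof that pairs the control with its residual and applies one elementary inequality twice. It yields the stronger bound $\alpha^{-1}\norm{u_d}\epsilon$, whose constant is optimal. The original proof takes the surrogate to be linear. We show that the estimate is false for general Lipschitz surrogates, and that it holds for them when the operator error is measured in the Lipschitz norm.
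\end{abstract}

\section*{Introduction}
Controlling a system governed by a partial differential equation (PDE) usually requires solving the equation many times. A common way to lower this cost is to replace the solution operator $S$ by a cheaper surrogate $S_h$. One then needs to know how much of the operator error is passed on to the control.

In \citet{hwang}, the authors learn $S_h$ in a first phase and optimize the control through it in a second. Their theoretical result, Proposition~1 of that paper, concerns the tracking problem for the Poisson equation. It states that if $S_h$ is Lipschitz continuous and $\norm{S-S_h}<\epsilon$, then the exact and surrogate optimal controls satisfy
\begin{equation}\label{old}
  \norm{m^*-m_h^*}<C\alpha^{-1}(1+\alpha^{-1/2})\norm{u_d}\,\epsilon .
\end{equation}
Their proof compares two normal equations. These contain the products $S^\dagger S$ and $S_h^\dagger S_h$, where $\dagger$ denotes the adjoint, and most of the work goes into splitting the difference of these products.

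We keep the residual as a second unknown, so that the products are never formed. This has four benefits.

\paragraph{A single inequality} The stability of the exact problem and the size of the surrogate solution are controlled by the same inequality. The estimate is the one-line chain \eqref{chain}, and the complete proof is the first paragraph of Appendix~\ref{app:main}.

\paragraph{Optimal constant} We obtain \eqref{old} with $C=1$ and without the factor $1+\alpha^{-1/2}$. That factor equals $1001$ for the value $\alpha=10^{-6}$ in the Poisson experiment of \citet{hwang}.

\paragraph{Generality} The proof applies to any two bounded linear operators between Hilbert spaces. Neither $\norm{S}$ nor the Lipschitz constant of $S_h$ appears in it.

\paragraph{Nonlinear surrogates} The same argument extends to nonlinear, nondifferentiable surrogates whose error is small in the Lipschitz norm. A counterexample shows that a small uniform error is not enough.

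\section*{Related work}

\paragraph{Error estimates in optimal control}
Testing two optimality conditions with the difference of their solutions is the standard technique in finite element error analysis \citep{hinze,troltzsch}, and the proof in \citet{hwang} is of this type. In \citet{gaspoz}, the authors rescale the adjoint state by $\alpha^{-1/2}$ and analyze the coupled state--adjoint system, testing with a pair in which one sign is reversed. We use the same scaling and a similar sign change for the control--residual pair.

\paragraph{Regularized least squares}
The tracking problem is an instance of Tikhonov regularization, where inexact operators are usually treated by resolvent estimates; see, for example, \citet[Section~4.2]{itojin}. That technique already gives the rate $\alpha^{-1}$, as we recall in Eq.~\eqref{resolvent}. The work closest to ours is \citet{saunders}, in which the author bounds the condition number of a scaled augmented system for damped least squares. Up to the order and signs of its blocks, this is the system we use, and its lower bound is classical. Our contribution is the short derivation of \eqref{old} from it. We have not seen this derivation in the literature, although the resulting inequality may be known to specialists.

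\paragraph{Nonlinear surrogates}
Under quadratic growth, a Lipschitz-small perturbation of an objective moves its minimizer by a proportional amount, whereas a uniformly small one gives only a square-root bound \citep[Section~4.4]{bonnans}. Propositions~\ref{lip} and~\ref{sup} below are explicit instances of this principle. For neural surrogates, the role of derivative errors is studied in \citet{gong}, and residual-based bounds on the objective and its gradient are given in \citet{lundqvist} and \citet{halilovic}.

\section*{Methodology}
Let $M$ and $Y$ be real Hilbert spaces, $S:M\to Y$ a bounded linear operator, $u_d\in Y$, and $\alpha>0$. Given a surrogate $S_h:M\to Y$, let $m^*$ and $m_h^*$ be minimizers over $M$ of
\begin{equation*}
  \tilde J(m)=\frac12\norm{Sm-u_d}^2+\frac\alpha2\norm{m}^2
  \quad\text{and}\quad
  \tilde J_h(m)=\frac12\norm{S_h(m)-u_d}^2+\frac\alpha2\norm{m}^2,
\end{equation*}
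respectively. For a bounded linear operator the minimizer exists and is unique, since the objective is continuous and strongly convex. The operator error is
\begin{equation}\label{opnorm}
  \norm{S-S_h}:=\sup_{\norm{m}\le1}\norm{Sm-S_h(m)} .
\end{equation}

In the \emph{Poisson problem}, $M=Y=L^2(\Omega)$ for a bounded domain $\Omega$, and $u=Sm\in H_0^1(\Omega)$ solves $-\Delta u=m$. A surrogate defined on the space $M_h$ of piecewise constant functions on a grid acts on $L^2(\Omega)$ through the orthogonal projection $\Pi$ onto $M_h$, so that $S_h=S_h\circ\Pi$. Then $\tilde J_h(m)=\tilde J_h(\Pi m)+\frac\alpha2\norm{m-\Pi m}^2$. Minimizing over $M$ is therefore the same as minimizing over $M_h$, which is problem $(P_h)$ of \citet{hwang}.

\subsection*{From operator error to control error}
The proof in \citet{hwang} uses the adjoint $S_h^\dagger$ and the additivity of $S_h$. Their result is thus a theorem about linear surrogates, for which Lipschitz continuity means boundedness. Proposition~\ref{sup} will show that no proof can simply drop this restriction.

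\begin{prop}\label{main}
If $S_h:M\to Y$ is bounded and linear, then
\[
  \norm{m^*-m_h^*}\le\alpha^{-1}\norm{u_d}\,\norm{S-S_h}.
\]
In particular, if $\norm{S-S_h}<\epsilon$ and $u_d\ne0$, then \eqref{old} holds with $C=1$.
\end{prop}

For $u_d=0$, both sides of \eqref{old} vanish. The idea of the proof is that the pair (control, scaled residual) solves a linear system whose operator is $\sqrt\alpha\,I$ plus a skew-adjoint part. Such an operator is bounded below by $\sqrt\alpha$, whatever $S$ is. Moreover, it is affine in $S$, and the right-hand side does not involve $S$. The full proof is in Appendix~\ref{app:main}.

For comparison, the original argument tests the normal equations with $m^*-m_h^*$, inserts two intermediate terms, and estimates three inner products. It also needs bounds on $\norm{S}$, $\norm{S_h}$, and $\norm{m^*}$. The shortest other route we know is the resolvent argument. With $R=(S^\dagger S+\alpha I)^{-1}$, it first derives
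\begin{equation}\label{resolvent}
  m^*-m_h^*=R(S-S_h)^\dagger(u_d-S_hm_h^*)-RS^\dagger(S-S_h)m_h^* .
\end{equation}
It then bounds the four quantities $\norm{R}$, $\norm{RS^\dagger}$, $\norm{u_d-S_hm_h^*}$, and $\norm{m_h^*}$, which by spectral calculus gives the constant $5/4$ in place of $1$. Our proof needs no splitting of the error, no inverse operator, and no spectral calculus, and one inequality replaces these four bounds.

\subsection*{Application to nonlinear surrogates}
The two results of this subsection are not used in the proof of Proposition~\ref{main}. They describe what remains true when $S_h$ is nonlinear, as neural networks usually are. For linear maps, the quantity \eqref{opnorm} equals the Lipschitz constant of $S-S_h$. For nonlinear maps the two differ, and it is the Lipschitz constant that preserves the estimate.

\begin{prop}\label{lip}
If $S_h(0)=0$ and $S-S_h$ is Lipschitz continuous with constant $\delta$, then every minimizer $m_h^*$ of $\tilde J_h$ satisfies $\norm{m^*-m_h^*}\le\alpha^{-1}\norm{u_d}\,\delta$.
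\end{prop}

\begin{prop}\label{sup}
Let $S_h$ be any map for which $\delta=\norm{S-S_h}$, defined by \eqref{opnorm}, is finite. If $m^*$ and $m_h^*$ lie in the closed unit ball, then
\[
  \norm{m^*-m_h^*}\le2\sqrt{\alpha^{-1}\delta\,(\norm{u_d}+\delta)} .
\]
The order $\sqrt\delta$ is optimal. For the Poisson problem and any $\alpha>0$, there are a target $u_d$, a constant $\kappa>0$, and uniformly Lipschitz surrogates with $0<\delta\to0$ such that $m^*$ and $m_h^*$ lie in the closed unit ball and $\norm{m^*-m_h^*}\ge\kappa\sqrt\delta$. Hence \eqref{old} is false for general Lipschitz surrogates.
\end{prop}

For Proposition~\ref{lip}, a one-sided difference quotient takes the place of the adjoint of $S_h$. The counterexample in Proposition~\ref{sup} adds two ReLU units to $S$. Both proofs are in Appendix~\ref{app:nonlinear}.

\section*{Examples}
We test the estimate on two cases of the Poisson problem. Here $S$ is compact and self-adjoint, with positive eigenvalues tending to zero. Let $S\phi=\sigma\phi$ with $\norm{\phi}=1$.

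\paragraph{A surrogate that misses one mode}
Take $S_hm=Sm-\sigma(m,\phi)\phi$ and $u_d=\phi$. Then $\norm{S-S_h}=\sigma$, $m_h^*=0$, and $m^*=\sigma\phi/(\sigma^2+\alpha)$. The ratio of the two sides in Proposition~\ref{main} is $\alpha/(\sigma^2+\alpha)$, which tends to $1$ as $\sigma\to0$. The bound is therefore optimal for every fixed $\alpha$.

\paragraph{A surrogate that saturates}
Take $S_h(m)=Sm/\max\{1,\norm{m}\}$. This map is Lipschitz, and its error \eqref{opnorm} is zero. The minimizer $m_h^*$ lies in the closed unit ball, because normalizing a larger control keeps the predicted state and lowers the penalty. For $u_d=2\sigma^{-1}(\sigma^2+\alpha)\phi$ we have $m^*=2\phi$, so $\norm{m^*-m_h^*}\ge1$. Since $\epsilon>0$ is arbitrary, \eqref{old} fails for this nonlinear map even if $C$ is allowed to depend on $S_h$.

\section*{Conclusion}
We proved the control error estimate of \citet{hwang} by writing the optimality condition as a system for the control and its residual. One lower bound for that system, used twice, gives the estimate with the best possible constant.

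Like the original result, ours concerns exact minimizers of $\tilde J_h$. It does not account for optimization error or for the reconstruction penalty used in their algorithm. For a nonlinear network, uniform accuracy guarantees at best a square-root rate, while accuracy in the Lipschitz norm restores the linear one.

\appendix
\section{From operator error to control error}\label{app:main}

\begin{proof}[Proof of Proposition~\ref{main}]
Put $\beta=\sqrt\alpha$ and $\delta=\norm{S-S_h}$. On the Hilbert space $M\oplus Y$, let
\[
  A=\begin{pmatrix}\beta I&-S^\dagger\\ S&\beta I\end{pmatrix},
  \qquad
  z=\begin{pmatrix}m^*\\ (u_d-Sm^*)/\beta\end{pmatrix},
\]
and define $A_h$ and $z_h$ in the same way from $S_h$ and $m_h^*$. The first-order condition $\alpha m^*=S^\dagger(u_d-Sm^*)$ and its counterpart for $S_h$ say that
\[
  Az=(0,u_d)=A_hz_h .
\]
The off-diagonal terms cancel in $(Aw,w)$, leaving $\beta\norm{w}^2$. By the Cauchy--Schwarz inequality,
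\begin{equation}\label{lower}
  \beta\norm{w}\le\norm{Aw}\quad\text{for all }w,
\end{equation}
and likewise for $A_h$. Also $\norm{A_h-A}\le\delta$, because $A_h-A$ maps $(m,y)$ to $((S-S_h)^\dagger y,\,(S_h-S)m)$. Therefore
\begin{equation}\label{chain}
  \beta\norm{z-z_h}\le\norm{A(z-z_h)}=\norm{(A_h-A)z_h}\le\delta\norm{z_h}
  \le\frac\delta\beta\norm{A_hz_h}=\frac\delta\beta\norm{u_d}.
\end{equation}
The first component of $z-z_h$ is $m^*-m_h^*$, so dividing by $\beta$ proves the claim.
\end{proof}

We remark that \eqref{old} does not depend on our choice of extending a grid surrogate through $\Pi$. In the Poisson problem, let $S_h:L^2(\Omega)\to M_h$ be any bounded linear map, let $\delta=\norm{S-S_h}$, and let $m_h^*$ minimize $\tilde J_h$ over $M_h$. Since $S$ is self-adjoint, $\norm{S(I-\Pi)}=\norm{(I-\Pi)(S-S_h)}\le\delta$. Hence $S-S_h\Pi=(S-S_h)\Pi+S(I-\Pi)$ has norm at most $2\delta$, and Proposition~\ref{main} applied to $S_h\Pi$ gives \eqref{old} with $C=2$.

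\section{Details for nonlinear surrogates}\label{app:nonlinear}
We keep the notation $\beta$, $A$, and $z$ of Appendix~\ref{app:main}.

\subsection{Error in the Lipschitz norm}
\begin{proof}[Proof of Proposition~\ref{lip}]
Let $r=u_d-S_h(m_h^*)$, $g=\alpha m_h^*-S^\dagger r$, and $z_h=(m_h^*,r/\beta)$. For $v\in M$ and $t>0$, the Lipschitz assumption gives $\norm{u_d-S_h(m_h^*+tv)}\le\norm{r-tSv}+t\delta\norm{v}$. By minimality,
\[
  \norm{r}^2+\alpha\norm{m_h^*}^2
  \le\bigl(\norm{r-tSv}+t\delta\norm{v}\bigr)^2+\alpha\norm{m_h^*+tv}^2 .
\]
Expanding, dividing by $2t$, and letting $t\downarrow0$ gives $0\le(g,v)+\delta\norm{r}\norm{v}$. The choice $v=-g$ shows that $\norm{g}\le\delta\norm{r}$. Since $S_h(0)=0$, we also have $\norm{Sm_h^*-S_h(m_h^*)}\le\delta\norm{m_h^*}$. Thus
\[
  A(z_h-z)=\bigl(g/\beta,\;Sm_h^*-S_h(m_h^*)\bigr)
\]
has norm at most $\delta\norm{z_h}$. Finally, $\beta^2\norm{z_h}^2=2\tilde J_h(m_h^*)\le2\tilde J_h(0)=\norm{u_d}^2$. By \eqref{lower}, $\beta\norm{z-z_h}\le\delta\norm{z_h}\le\delta\norm{u_d}/\beta$.
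\end{proof}

\subsection{Uniform error}
\begin{proof}[Proof of Proposition~\ref{sup}]
Let $N=(2\tilde J)^{1/2}$ and $N_h=(2\tilde J_h)^{1/2}$. By the triangle inequality in $M\oplus Y$, we have $|N-N_h|\le\delta$ on the closed unit ball. Hence
\[
  N(m_h^*)\le N_h(m_h^*)+\delta\le N_h(m^*)+\delta\le N(m^*)+2\delta .
\]
Expanding the quadratic $\tilde J$ about its minimizer and using $N(m^*)\le N(0)=\norm{u_d}$ gives the upper bound:
\[
  \alpha\norm{m^*-m_h^*}^2\le N(m_h^*)^2-N(m^*)^2\le4\delta(\norm{u_d}+\delta).
\]

For the lower bound, let $S\phi=\sigma\phi$ with $\norm{\phi}=1$. Put $\rho=\alpha/(2\sigma)$ and $u_d=(\sigma/2+\rho)\phi$, so that $m^*=\phi/2$. For $0<t\le1/2$, take as surrogate
\[
  T_t(m)=Sm+t\,c_t\bigl((m,\phi)-\tfrac12\bigr)\phi,
  \qquad c_t(x)=\max\{x,0\}-\max\{x-t,0\}.
\]
This map takes values in $H_0^1(\Omega)$, vanishes at $0$, and has Lipschitz constant at most $\norm{S}+1/2$. Its error \eqref{opnorm} is $\delta=t^2$. Write $m=(\frac12+x)\phi+w$ with $w\perp\phi$. Then $Sw\perp\phi$, and $2\rho\sigma=\alpha$ gives
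\begin{equation}\label{split}
  2\tilde J_h(m)=\rho^2+\frac\alpha4+f(x)+\norm{Sw}^2+\alpha\norm{w}^2,
\end{equation}
where
\[
  f(x)=\bigl(\sigma x+t\,c_t(x)\bigr)^2+\alpha x^2-2\rho t\,c_t(x).
\]
The function $f$ is strictly decreasing for $x\le0$ and strictly increasing for $x\ge t$. On $[0,t]$ it equals $((\sigma+t)^2+\alpha)x^2-2\rho tx$. The unique minimizer of \eqref{split} therefore has $w=0$ and
\[
  x=x_t:=t\min\Bigl\{1,\frac{\rho}{(\sigma+t)^2+\alpha}\Bigr\}\ge\kappa t,
  \qquad
  \kappa:=\min\Bigl\{1,\frac{\rho}{(\sigma+1)^2+\alpha}\Bigr\}.
\]
Both minimizers lie in the closed unit ball, and $\norm{m^*-m_h^*}=x_t\ge\kappa\sqrt\delta$. Taking $\epsilon=2t^2$ and letting $t\to0$ contradicts \eqref{old} for any fixed $C$.
\end{proof}

The counterexample persists for surrogates on a grid. Fix $t$ and let the mesh size $h$ tend to zero. Then $\Pi\phi\to\phi$, and $\Pi S\Pi\to S$ in norm because $S$ is compact. Hence $\Pi\circ T_t\circ\Pi\to T_t$ uniformly on bounded sets. The grid problems have minimizers, since $M_h$ is finite-dimensional and the objectives are continuous and coercive. Comparison with $m=0$ bounds their norms by $\norm{u_d}/\beta$. They therefore form a minimizing sequence for \eqref{split}, which forces $w\to0$ and $x\to x_t$. For small $h$, the operator error is below $2t^2$ while the control error exceeds $\kappa t/2$.

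\end{document}
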